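# ITERATED BIAS CORRECTION OF GAMMA KERNEL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Twicing reduces the bias of a kernel estimator by smoothing its residual, and with the Gaussian kernel it may be repeated indefinitely. We show that with the gamma kernel on $[0,\infty)$ it may not. For every fixed bandwidth and every sample of positive numbers, the $k$-th iterate of Chen's first estimator has $L^2$ norm $k^{(1/3)\log\log k+\log^*k+O(1)}$, where $\log^*$ is the iterated logarithm. The integrated variance grows like the square of this quantity for every density. The integrated squared bias is unbounded for every square integrable density with an exponential moment. For square integrable densities with compact support in $(0,\infty)$, no stopping rule is consistent at a fixed bandwidth. Iterating Chen's second estimator also gives unbounded risk, for square integrable densities bounded below by an exponential.

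*Key words and phrases*: Abel function, boosting, gamma kernels, iterated bootstrap, twicing.

## 1. Introduction

The subject of this paper is repeated bias correction of a density estimator on $[0,\infty)$. Chen (2000) avoided boundary bias by smoothing with gamma densities whose shape depends on the point of estimation. His estimators have bias of the order of the bandwidth $b$. Ways of lowering this order include multiplicative corrections (Hirukawa and Sakudo (2014)) and combinations of several bandwidths (Igarashi and Kakizawa (2015, 2020)). Minimax properties of the uncorrected estimator are given by Ouimet (2026). In all of this work the order of the correction is held fixed.

A general device of unlimited order is twicing (Tukey (1977), Stuetzle and Mittal (1979)), which smooths the residual and adds it back. Repeated twicing is $L_2$ boosting (Bühlmann and Yu (2003)), and has the same algebra as the iterated bootstrap (Hall and Martin (1988)). If $T$ is the smoothing operator, the bias after $k$ passes is $-(I-T)^kf$.

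For a convolution kernel, the $L^2$ norm of $(I-T)^k$ either equals one or grows geometrically. Di Marzio and Taylor (2008) and Cornillon *et al.* (2008) obtained a corresponding spectral dichotomy for regression smoothers, with the Gaussian kernel on the stable side and the Epanechnikov kernel on the other. For Bernstein polynomials of fixed degree, the iteration converges to Lagrange interpolation (Sevy (1995), Jiao *et al.* (2018)). Chen (2000) noted that his second estimator has, in the interior, the same optimal mean squared error as the Gaussian kernel estimator. It is natural to ask on which side of the dichotomy the gamma kernel falls. We have not seen this question considered.

It falls on neither side. Let $\log^*r$ be the number of times the logarithm must be applied to $r$ to reach a value at most one, and put

$$\Theta_k=k^{(1/3)\log\log k+\log^*k}.$$

For Chen's first estimator, the norm of $(I-T)^k$ equals $\Theta_k$ up to a power of $k$. So the spectral radius of $I-T$ is one, and yet the iteration diverges faster than any polynomial. This is not only a worst case. At a fixed bandwidth the same rate, including the $\log^*$ term, holds for every sample, and its square is the rate of the integrated variance for every density. The results are asymptotic in $k$, and are no argument against using a few passes.

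The proofs use the fact that the shape of the kernel is linear in $x$, so that smoothing acts on Laplace transforms by composition with $\log(1+\lambda)$. This is the branching property of Jiřina (1958). We combine it with two classical tools: the Abel function of a parabolic fixed point (Szekeres (1958, 1961)) and the Nörlund–Rice integral (Flajolet and Sedgewick (1995)).

Section 2 defines the estimators and constructs eigenfunctions. Section 3 finds the growth of the iterates. Bias and variance are treated in Sections 4 and 5, and stopping rules and the second estimator in Section 6. Section 7 gives a related kernel for which the iteration is stable.

## 2. Iterated gamma kernel estimators and their eigenfunctions

Let $X_1,\dots,X_n$ be independent with density $f$ on $(0,\infty)$, and let $K_{p,q}$ be the gamma density with shape $p$ and scale $q$. Chen's first estimator and its smoothing operator are

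$$\hat f_1(x)=n^{-1}\sum_{i=1}^nK_{x/b+1,b}(X_i),\qquad T_bg(x)=\int_0^\infty K_{x/b+1,b}(t)g(t)\,dt .$$

The iterated estimators are

$$\hat f^{[1]}=\hat f_1,\qquad \hat f^{[k+1]}=\hat f^{[k]}+(\hat f_1-T_b\hat f^{[k]}). \tag{2.1}$$

Thus $\hat f^{[k]}=\sum_{j<k}(I-T_b)^j\hat f_1$, and $\mathrm{Bias}(\hat f^{[k]})=-(I-T_b)^kf$.

Throughout, $\|\cdot\|$ is the norm of $L^2=L^2(0,\infty)$ or the operator norm on it, $k$ is large, and $L=\log k$. Positive constants $c,C$ do not depend on $k$ and may change from line to line. The symbol $k^{O(1)}$ denotes a factor between $k^{-C}$ and $k^C$. By separating the cases $\log r\le y^2$ and $\log r>y^2$, one sees that

$$y\log^*r\le\tfrac14\log r+o(y\log y)\quad\text{as }y\to\infty,\text{ uniformly in }r\ge1. \tag{2.2}$$

A change of scale makes $T_b$ unitarily equivalent to $T=T_1$, whose kernel is $\kappa_t(x)=t^xe^{-t}/\Gamma(x+1)$. In this notation

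$$\hat f^{[k]}(x)=(nb)^{-1}\sum_{i=1}^n\ell_{k,X_i/b}(x/b),\qquad \ell_{k,t}=\sum_{j<k}(I-T)^j\kappa_t. \tag{2.3}$$

We have $0<\kappa_t\le1$ and $\int\kappa_t(x)dt=1$. Also $\int\kappa_t(x)dx\le1$, since $\sum_{j\ge0}\kappa_t(x+j)=\int_0^tK_{x,1}$ for $0<x\le1$. Hence $\|\kappa_t\|\le1$ and, by Schur's test, $\|T\|\le1$.

Let $\phi(\lambda)=\log(1+\lambda)$, let $\phi_j$ be its $j$-th iterate, and let $e_\lambda(x)=e^{-\lambda x}$. Write $\mathcal L$ for the Laplace transform. For $\operatorname{Re}\lambda>0$ we have $Te_\lambda(x)=(1+\lambda)^{-x-1}$. Therefore

$$T^je_\lambda=\phi_j'(\lambda)e_{\phi_j(\lambda)},\qquad \mathcal L(T^{*j}g)=\phi_j'\cdot(\mathcal Lg)\circ\phi_j. \tag{2.4}$$

Let $\Sigma=\{\lambda\ne0:|\arg\lambda|<5\pi/6\}$ and $\Sigma_0=\{\lambda\neq0:|\arg\lambda|\le3\pi/4\}$. The construction in the next lemma is classical, and is included for the sake of the estimates.

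**Lemma 1.** *There is an injective holomorphic function $A$ on $\Sigma$, real on $(0,\infty)$, with $A\circ\phi=A+1$ and $-A'=\lim_j(j^2/2)\phi_j'$. In $\Sigma_0$,*

$$A(\lambda)=\frac2\lambda+\frac13\log\frac2\lambda+O(|\lambda|),\qquad A'(\lambda)=-\frac{2+O(|\lambda|)}{\lambda^2}\qquad(|\lambda|\le1), \tag{2.5}$$

$$A(\lambda)=-\log^*|\lambda|+O(1),\qquad |A'(\lambda)|\le\frac{C}{|\lambda|\log(2+|\lambda|)}\qquad(|\lambda|\ge1). \tag{2.6}$$

*For some $\xi_0$, the inverse $\Psi=A^{-1}$ is defined on $\operatorname{Re}\zeta>\xi_0$ and satisfies there*

$$\Psi(\zeta)\in\Sigma_0,\qquad|2/\Psi(\zeta)-\zeta+\tfrac13\log\zeta|<1,\qquad|\Psi|\le\tfrac12,\qquad|\Psi'|\le1. \tag{2.7}$$

*Proof.* The formula $\phi(\lambda)=\int_0^1(s+1/\lambda)^{-1}ds$ shows that $\phi$ maps $\Sigma$ into itself. The iterates tend to zero on $(0,\infty)$, and so locally uniformly on $\Sigma$ by normality. Put $w_j=2/\phi_j(\lambda)$ and $a(w)=w+\frac13\log w$. For large $|w_j|$,

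$$w_{j+1}=w_j+1-\frac1{3w_j}+O(|w_j|^{-2}),\qquad a(w_{j+1})=a(w_j)+1+O(|w_j|^{-2}).$$

If $|w_0|$ is large, induction gives $|w_j-w_0-j|\le j/10$ and $|w_j|\ge(|w_0|+j)/7$. Hence $A=\lim\{a(w_j)-j\}$ exists locally uniformly on $\Sigma$, satisfies $A\circ\phi=A+1$, and equals $a(w_0)+O(1/|w_0|)$ near zero. Cauchy's estimate completes (2.5). Differentiating the limit, with $w_j\sim j$, gives the formula for $-A'$.

The function $a$ increases on $(0,\infty)$ and preserves the upper and lower half-planes. In each of them $\operatorname{Im}a'$ has constant sign. So $a$ is injective on $\Sigma$, and so is $A$ by Hurwitz's theorem.

For $|\lambda|>e^{100}$, let $N$ be the first index for which the $N$-fold logarithm $\log_N|\lambda|$ is at most 100. Then $N\ge2$ and $N=\log^*|\lambda|+O(1)$. By induction, $|\phi_j(\lambda)-\log_j|\lambda||\le4$ for $1\le j\le N$, so $\phi_N(\lambda)$ lies in a fixed compact subset of $\Sigma$. Now (2.6) follows from

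$$A=A\circ\phi_N-N,\qquad A'=(A'\circ\phi_N)\prod_{j<N}(1+\phi_j)^{-1}.$$

Finally, put $w^*=\zeta-\frac13\log\zeta$. As $\operatorname{Re}\zeta\to\infty$, we have $A(2/w)-\zeta=w-w^*+o(1)$ uniformly on $|w-w^*|\le1$. Rouché's theorem and (2.5) give (2.7). ∎

We set $\phi_z(\lambda)=\Psi(A(\lambda)+z)$ whenever $\operatorname{Re}\{A(\lambda)+z\}>\xi_0$. For integers $z\ge0$ this agrees with the iterate. Primes denote derivatives in $\lambda$.

For complex $\theta$ put $U_\theta=-A'e^{-\theta A}$. By (2.6), $U_\theta(\lambda)=O(1/|\lambda|)$ at infinity in $\Sigma_0$. Let $\mathcal C_R$ be the boundary of $\{\lambda\in\Sigma_0:|\lambda|\ge R\}$, traversed upwards, and define

$$u_\theta(t)=\frac1{2\pi i}\int_{\mathcal C_R}U_\theta(\lambda)e^{\lambda t}d\lambda,\qquad t>0. \tag{2.8}$$

This does not depend on $R>0$. It is entire in $\theta$ and analytic in $t$. By Fubini's theorem and Cauchy's formula, $\mathcal Lu_\theta=U_\theta$ on $\operatorname{Re}\lambda>0$, with absolute convergence. Since $\phi'\cdot U_\theta\circ\phi=e^{-\theta}U_\theta$, uniqueness of Laplace transforms and continuity give

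$$\int_0^\infty u_\theta(x)\kappa_t(x)dx=e^{-\theta}u_\theta(t),\qquad t>0. \tag{2.9}$$

Two cases are needed.

(a) *The function $u_0$ is strictly positive and not constant.* Each $\phi_j'$ is the Laplace transform of the non-negative function $T^{*(j-1)}e_1$. So $u_0\ge0$ by Lemma 1 and the continuity theorem for Laplace transforms. Since $U_0(\lambda)\sim2/\lambda^2$ at zero, $u_0$ is not constant, and (2.9) makes it strictly positive.

(b) *For real $\theta\ge6$, $u_\theta\in L^2$.* Indeed, (2.5) and (2.6) give $|U_\theta(\lambda)|\le C_\theta/(1+|\lambda|)$ in the right half-plane, and the Paley–Wiener theorem applies.

Write $\tilde g(\theta)=\int gu_\theta$. By (2.9), if $g\in L^2$ and $h=(I-T)^kg$, then

$$\tilde h(\theta)=(1-e^{-\theta})^k\tilde g(\theta),\qquad\theta\ge6. \tag{2.10}$$

## 3. Growth of the iterates

**Theorem 1.** *For every $b>0$, $\|(I-T_b)^k\|=k^{O(1)}\Theta_k$. For fixed $b>0$ and $0<t_1<t_2<\infty$,*

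$$\|\hat f^{[k]}\|=k^{O(1)}\Theta_k,$$

*uniformly over all $n$ and all samples contained in $[t_1,t_2]$.*

We begin with the upper bound. For an integer $0\le s\le k/2$, let

$$\Omega_s=\{z=\xi+i\tau:\ |\tau|\le k,\ s+\tfrac12+|\tau|/(4L)\le\xi\le2k\}.$$

**Lemma 2.** *There is a complex measure $\nu$ on $\partial\Omega_s$, of total variation at most $k^{s+4}$, such that for every $H$ holomorphic near $\Omega_s$,*

$$\sum_{j=s+1}^k(-1)^j\binom kjH(j)=\int H\,d\nu .$$

*Proof.* By the residue theorem we may take $d\nu=(-1)^k\beta(z)dz/(2\pi i)$, where $\beta(z)=k!/\prod_{j=0}^k(z-j)$. On the horizontal and vertical sides, $|z-j|\ge k$, so $|\beta|\le1$.

On the slanted sides, let $m\le k$ be an integer nearest to $\xi$. Then $|z-m|\ge1/4$. For $j\ne m$ we have $|z-j|\ge|j-m|-\frac12$, and this improves by a factor $\sqrt2$ for the indices with $|j-m|\le|\tau|$. There are at least $\lfloor|\tau|\rfloor$ of them. Since $\prod_{i=1}^N(i-\frac12)\ge N!/(2\sqrt{N+1})$,

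$$|\beta(z)|\le Ck\binom km2^{-|\tau|/2}\le Ck^{s+2}e^{|\tau|/4}2^{-|\tau|/2}\le Ck^{s+2}.$$

The contour has length $O(k)$. ∎

On $\Omega_s$ we have $\xi\ge\frac13\log(1+|\tau|)+s-\frac13\log L$. Suppose that

$$\operatorname{Re}A(\lambda)\ge\tfrac13\log(1+|\operatorname{Im}A(\lambda)|)-N,\qquad|A(\lambda)|\le Ck^2,\qquad s\ge\tfrac13\log L+N+s_0, \tag{3.1}$$

where $s_0$ is a large absolute constant. For $z\in\Omega_s$, the point $\zeta=A(\lambda)+z$ then satisfies $\operatorname{Re}\zeta\ge\frac13\log(1+|\operatorname{Im}\zeta|)+s_0$. Hence $\operatorname{Re}\zeta>\xi_0$ and $\operatorname{Re}\zeta-\frac13\log|\zeta|\ge2$. By (2.7), $2/\phi_z(\lambda)$ has real part at least 1 and modulus $O(k^2)$. Thus

$$\operatorname{Re}\phi_z(\lambda)\ge ck^{-4},\qquad|\phi_z'(\lambda)|\le|A'(\lambda)|\qquad(z\in\Omega_s). \tag{3.2}$$

**Lemma 3.** *For $h\in L^2$, let $\|h\|_{(k)}^2=\int_{|\omega|\ge k^{-2}}|\mathcal Lh(i\omega)|^2d\omega$. Then, with an absolute constant $C$,*

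$$\|(I-T)^kh\|\le k^C\{\|h\|+\Theta_k\|h\|_{(k)}\}.$$

*Proof.* Let $\|g\|=1$ and $F=\mathcal Lg$, so that $|F(\lambda)|\le(2\operatorname{Re}\lambda)^{-1/2}$. By (2.4), the Fourier transform of $(I-T^*)^kg$ is

$$\Delta(\omega)=\sum_{j=0}^k(-1)^j\binom kjH_\omega(j),\qquad H_\omega(z)=\phi_z'(i\omega)F(\phi_z(i\omega)).$$

By duality and Plancherel's theorem, it suffices to bound the $L^2$ norm of $\Delta$ by $k^C$ on $|\omega|<k^{-2}$, and by $k^C\Theta_k$ elsewhere. Since $\|T\|\le1$, the terms with $j\le s$ contribute at most $C(s+1)k^s$. We treat the remaining terms in three ranges.

*The range $0<|\omega|<k^{-2}$.* Take $s=2$ and $z\in\Omega_2$, and put $w=2/(i\omega)$. Then $|z|\le3k$ and $|w|>2k^2$, so (2.5) and (2.7) give $|2/\phi_z(i\omega)-w-z|<2$. Hence $\operatorname{Re}\phi_z(i\omega)>0$, and uniformly

$$\phi_z'(i\omega)=A'(i\omega)/A'(\phi_z(i\omega))=1+o(1).$$

So $\omega\mapsto\operatorname{Im}\phi_z(i\omega)$ has derivative at least $1/2$ on each half of the range.

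The maximal function $F^*(y)=\sup_{x>0}|F(x+iy)|$ has $L^2$ norm at most $C$ (Garnett (1981), Chapter II, Theorem 3.1). Since $|H_\omega(z)|\le2F^*(\operatorname{Im}\phi_z(i\omega))$, the function $\omega\mapsto H_\omega(z)$ has $L^2$ norm at most $C$ on this range. Lemma 2 and Minkowski's inequality give the bound $k^C$.

*The range $k^{-2}\le|\omega|\le4^k$.* By (2.5) and (2.6), condition (3.1) holds for $\lambda=i\omega$, with $N=\log^*k+C$ and an integer $s=\frac13\log L+\log^*k+O(1)$. By (3.2),

$$|H_\omega(z)|\le Ck^2|A'(i\omega)|\le Ck^6/(1+|\omega|).$$

Lemma 2 gives the bound $k^{s+C}\le k^{C'}\Theta_k$.

*The range $|\omega|>4^k$.* Take $s=0$. For $j\ge1$ we have $|\phi_j'(i\omega)|\le1/|\omega|$. From $\operatorname{Re}\phi(\lambda)\ge\phi(\operatorname{Re}\lambda)$ and $\phi(x)\ge x/(1+x)$ we get $\operatorname{Re}\phi_j(i\omega)\ge\phi_{j-1}(1)\ge1/j$. The terms with $j\ge1$ therefore sum to at most $2^k\sqrt k/|\omega|$, which has $L^2$ norm $O(\sqrt k)$ on this range. ∎

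Summing over the iterates in (2.3), we obtain, uniformly in $t$,

$$\|\ell_{k,t}\|\le k^C\{\|\kappa_t\|+\Theta_k\|\kappa_t\|_{(k)}\}\le k^{C'}\Theta_k. \tag{3.3}$$

This and Lemma 3 give the upper bounds in Theorem 1.

The lower bound rests on a conflict. The factor in (2.10) rises steeply near $\theta=L-\log L$, whereas $\tilde h$ is very smooth there unless $\|h\|$ is large. Put

$$J_k=[L-\log L,\,L-\log L+1],\qquad m_k(g)=\max_{J_k}|\tilde g|,\qquad M_k(g)=\max_{[L-3\log L,\,L]}|\tilde g|.$$

We use Lagrange interpolation at $d$ nodes with spacing $1/d$. At a point within distance $B\ge1$ of every node, the interpolation weights $c_j$ satisfy

$$\sum_j|c_j|\le\sum_{j=0}^{d-1}\frac{(Bd)^{d-1}}{j!\,(d-1-j)!}\le(2eB)^d. \tag{3.4}$$

**Lemma 4.** *There are absolute constants $C_0,D_0,k_0$ with the following property. If $k\ge k_0$, $D_0\le D\le\log L$, $g\in L^2$ and $M_k(g)\le k^{e^D/2}m_k(g)$, then*

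$$\|(I-T)^kg\|\ge(C_0D)^{-L}\,k^{(1/3)\log\log k}\,m_k(g).$$

*Proof.* Let $d=\lceil L\rceil$, and take $d$ nodes $\theta_j$ with spacing $1/d$ in $J'=J_k-D-1$. Fix $\theta\in J_k$, with interpolation weights $c_j$; (3.4) holds with $B=3D$. The function $v=u_\theta-\sum c_ju_{\theta_j}$ has Laplace transform $-A'\cdot r\circ A$, where

$$r(z)=e^{-\theta z}-\sum_jc_je^{-\theta_jz}.$$

Let $W(z)$ be the maximum of $|e^{-\theta'z}|$ over $\theta'\in[L-3\log L,L]$. The Hermite–Genocchi formula for the interpolation error gives $|r(z)|\le(3D|z|)^dW(z)/d!$. Combining this with (3.4),

$$|r(z)|\le(CD)^L\min(1,|z|/L)^d\,W(z).$$

Take $z=A(i\omega)$. For $0<|\omega|\le1$, (2.5) gives $|z|\le C/|\omega|$ and $W(z)\le C^L|\omega|^{L/3-\log L}$. With $\sigma=L/3-\log L-2\in[0,d]$,

$$|\mathcal Lv(i\omega)|\le(CD)^L\min\{1,(L|\omega|)^{-1}\}^d|\omega|^\sigma\le(CD)^LL^{-\sigma}\le(C'D)^LL^{-L/3}.$$

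For $|\omega|>1$ we use $|z|^dW(z)\le e^{2d|z|}$. By (2.6) and (2.2),

$$|\mathcal Lv(i\omega)|\le(CD)^LL^{-L+o(L)}|\omega|^{-3/4}.$$

Hence $\|v\|\le(CD)^LL^{-L/3}$. So every $h\in L^2$ satisfies

$$\max_{J_k}|\tilde h|\le(CD)^L\Big\{\max_{J'}|\tilde h|+L^{-L/3}\|h\|\Big\}.$$

Apply this to $h=(I-T)^kg$. The factor $(1-e^{-\theta})^k$ in (2.10) is at least $k^{-2}$ on $J_k$ and at most $k^{-e^D}$ on $J'$. Therefore

$$k^{-2}m_k(g)\le k^{\log(CD)-e^D/2}m_k(g)+(CD)^LL^{-L/3}\|h\|.$$

If $D_0$ is large, the first term on the right is at most half the left side. Since $L^{L/3}=k^{(1/3)\log\log k}$, the lemma follows. ∎

**Lemma 5.** *Let $\mu$ be a signed measure on $[t_1,t_2]\subset(0,\infty)$, with total variation at most 2 and $|\int u_0\,d\mu|\ge\delta>0$. Put $g=\int\kappa_t\,d\mu(t)$. There is a constant $C$, depending only on $t_1,t_2,\delta$, such that for $k\ge C$,*

$$\|(I-T)^kg\|\ge k^{-C}\Theta_k,\qquad\Big\|\int\ell_{k,t}\,d\mu(t)\Big\|\ge k^{-C}\Theta_k .$$

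*Proof.* Let $R=L/\log L$, and consider the entire function $G(\theta)=e^{\theta A(R)}\int u_\theta\,d\mu$. By (2.6), on $\mathcal C_R$,

$$|A(\lambda)-A(R)|\le C\{1+\log(|\lambda|/R)\}/\log R .$$

For $|\theta|\le3L$ this gives $|e^{-\theta\{A(\lambda)-A(R)\}}|\le(e|\lambda|/R)^{CR}$. For $t\in[t_1,t_2]$, $|e^{\lambda t}|$ is at most $e^{Rt_2}$ on the arc of $\mathcal C_R$ and at most $e^{-t_1|\lambda|/\sqrt2}$ on its rays. So (2.8) yields

$$|G(\theta)|\le e^{CR}\quad(|\theta|\le3L),\qquad\text{while }|G(0)|\ge\delta .$$

Interpolate $G$ at $d$ nodes with spacing $1/d$ in $J_k$, and evaluate at zero. Hermite's contour formula on $|\theta|=3L$ bounds the error by $2^{-d}e^{CR}$. This is at most $\delta/2$ for some $d=O(R)$. By (3.4),

$$\max_{J_k}|G|\ge\tfrac12\delta(2eL)^{-d}\ge k^{-C}.$$

By (2.9), $\tilde g(\theta)=e^{-\theta\{1+A(R)\}}G(\theta)$. By (2.6), $A(R)=-\log^*k+O(1)$. Hence both $m_k(g)$ and $M_k(g)$ equal $k^{\log^*k+O(1)}$. Lemma 4, with a sufficiently large constant $D$, gives the first bound.

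The second bound follows from $(I-T)^kg=g-T\int\ell_{k,t}\,d\mu$, since $\|g\|\le2$ and $\|T\|\le1$. ∎

Now let $\mu$ be the empirical measure of the points $X_i/b$. By (a) of Section 2, $\int u_0\,d\mu$ is at least the positive minimum of $u_0$ on $[t_1/b,t_2/b]$. Lemma 5 and (2.3) complete the proof of Theorem 1.

## 4. Bias

The procedure is meant to remove the bias. For light-tailed densities it eventually magnifies it.

**Theorem 2.** *Fix $b>0$ and let $f\in L^2$ be a density.*

(i) *If $\int e^{\epsilon x}f(x)dx<\infty$ for some $\epsilon>0$, then*

$$\limsup_{k\to\infty}\frac{\log\|\mathrm{Bias}(\hat f^{[k]})\|}{\log k\,\log\log k}=\frac13 .$$

(ii) *If $f$ has compact support in $(0,\infty)$, then $\|\mathrm{Bias}(\hat f^{[k]})\|=k^{O(1)}\Theta_k$.*

(iii) *If $f$ is a gamma density with integer shape, then $\|\mathrm{Bias}(\hat f^{[k]})\|=k^{(1/3)\log\log k+O(1)}$.*

Part (iii) covers both densities in the simulations of Chen (2000). It also shows that the $\log^*$ term can be absent for particular densities.

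*Proof.* The hypotheses are invariant under scaling, so take $b=1$. The upper bounds in (i) and (ii) follow from Theorem 1. The lower bound in (ii) is Lemma 5 with $d\mu=f\,dt$, because $\|(I-T)^kf\|\ge\|(I-T)^kTf\|$.

For (i), let $\chi(\lambda)=\int e^{\lambda t}f(t)dt$. On $\mathcal C_\epsilon$, the exponential moment and the Cauchy–Schwarz inequality give $|\chi(\lambda)|\le\chi(\operatorname{Re}\lambda)\le C|\lambda|^{-1/2}$. By (2.6),

$$|e^{-\theta A(\lambda)}|\le\exp\{C|\theta|+(\operatorname{Re}\theta)_+\log^*|\lambda|\}$$

on the same contour. Hence $\tilde f(\theta)=(2\pi i)^{-1}\int_{\mathcal C_\epsilon}U_\theta\chi\,d\lambda$ is entire and is $O(e^{C|\theta|})$ on $\operatorname{Re}\theta\le0$. By (2.2), $|\tilde f(\theta)|\le\exp\{o(|\theta|\log|\theta|)\}$ in the whole plane. Also $\tilde f(0)=\int fu_0>0$.

Suppose that $\tilde f(\theta)e^{N\theta}$ were bounded on $(0,\infty)$ for every $N$. The Phragmén–Lindelöf theorem, applied to $\tilde f(\theta)e^{\pm iC\theta}$ in the two right quadrants, would show that $\tilde f$ is of exponential type. For large $N$, the function $\tilde f(\theta)e^{N\theta}$ would also decay exponentially at both ends of the real line. Its Fourier transform would be analytic and, by the Paley–Wiener theorem, compactly supported. It would therefore vanish, contradicting $\tilde f(0)>0$.

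Every large $\theta$ lies in some $J_k$. So for some $N$ we have $m_k(f)\ge k^{-N}$ for infinitely many $k$. Since $M_k(f)\le k^{\log L}$, Lemma 4 applies to these $k$ with $D=\log L$, and proves (i).

For (iii), $f$ is a multiple of $\partial_\lambda^pe_\lambda$ at some $\lambda=\lambda_0>0$, with $p\ge0$ an integer. Then $\tilde f(\theta)$ is $e^{-\theta A(\lambda_0)}$ times a polynomial in $\theta$, which is not zero because $\tilde f(0)>0$. So $m_k(f)$ and $M_k(f)$ are $k^{O(1)}$, and Lemma 4 with constant $D$ gives the lower bound.

For $\lambda$ in a small closed disc about $\lambda_0$, (3.1) holds with constant $N$ and $s=\frac13\log L+O(1)$. Apply Lemma 2 to $H(z)=\phi_z'(\lambda)e_{\phi_z(\lambda)}$, whose norm is $O(k^2)$ by (3.2). With (2.4), this gives $\|(I-T)^ke_\lambda\|\le k^{s+C}$ uniformly on the disc. Cauchy's formula in $\lambda$ gives the upper bound. ∎

## 5. Variance

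Let $IV_k=\int_0^\infty\operatorname{Var}\{\hat f^{[k]}(x)\}dx$. By (2.3),

$$nIV_k=\frac1{2b}E\|\ell_{k,X_1/b}-\ell_{k,X_2/b}\|^2=\min_{h\in L^2}\int_0^\infty f(bt)\|\ell_{k,t}-h\|^2dt, \tag{5.1}$$

where $X_1,X_2$ are independent with density $f$.

**Theorem 3.** (i) *For every density $f$ and every fixed $b>0$, $nIV_k=k^{O(1)}\Theta_k^2$.*

(ii) *Let $f$ be bounded, and bounded away from zero on some interval $(0,\epsilon]$. There is a constant $C$, depending only on $f$ and $\epsilon$, such that for all $b\le\epsilon$ and $k\ge C$,*

$$k^{-C}\Theta_k^2\le nIV_k\le k^C(b^{-1/2}+\Theta_k^2).$$

*Proof.* The upper bound in (i) is (3.3). Since $u_0$ is analytic and not constant, $u_0(X_1/b)\ne u_0(X_2/b)$ almost surely. Apply Lemma 5 to the difference of the two point masses. Almost surely there is an integer $N$ such that

$$\|\ell_{k,X_1/b}-\ell_{k,X_2/b}\|\ge k^{-N}\Theta_k\quad\text{for all }k\ge N.$$

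Some fixed $N$ serves with positive probability, and (i) follows from (5.1).

In (ii), $f(bt)\ge c$ for $0<t\le1$. So the last expression in (5.1) is at least $c$ times its value for the uniform density on $(0,1)$ with $b=1$. The lower bound follows from (i).

For the upper bound, take $h=0$ in (5.1) and use (3.3). Let $\psi$ be the digamma function. For $t\ge2$, the maximizer of $\kappa_t$ satisfies $\psi(x+1)=\log t$, so $x>t-1$. Stirling's formula gives $\kappa_t(x)\le\kappa_x(x)\le(2\pi x)^{-1/2}$. Hence $\|\kappa_t\|^2\le\max\kappa_t\le Ct^{-1/2}$ for all $t$, and

$$\int f(bt)\|\kappa_t\|^2dt\le Cb^{-1/2}\int x^{-1/2}f(x)dx .$$

It remains to show that $\int\|\kappa_t\|_{(k)}^2dt\le Ck^4$. For $t\le1$ the integrand is at most $2\pi$. For $t\ge1$, integration by parts and the bound $\psi'(y)\le2/y$ for $y\ge1$ give

$$\int\frac{(\kappa_t')^2}{\kappa_t}dx\le\int\kappa_t(x)\psi'(x+1)dx\le\frac2t\int\kappa_t(x+1)dx\le\frac2t .$$

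Thus $\|\kappa_t'\|^2\le Ct^{-3/2}$. Since $i\omega\mathcal L\kappa_t(i\omega)=e^{-t}+\mathcal L\kappa_t'(i\omega)$, we obtain $\|\kappa_t\|_{(k)}^2\le Ck^4(e^{-2t}+t^{-3/2})$, which is integrable over $t\ge1$. ∎

Part (ii) says how many passes can be afforded when the bandwidth shrinks. Let $b\to0$ and $k\to\infty$ with

$$\frac{\log k\,\log\log k}{\log(1/b)}\to\alpha<\infty .$$

If $\alpha\le3/4$, then $IV_k\le n^{-1}b^{-1/2+o(1)}$, which has the exponent found by Chen (2000) for a single pass. If $\alpha>3/4$, then $IV_k=n^{-1}b^{-2\alpha/3+o(1)}$, and that exponent is lost.

## 6. Global properties

In boosting, the bandwidth is often held fixed and the number of passes serves as the smoothing parameter. With the Gaussian kernel this is consistent for every $f\in L^2(\mathbb R)$. Indeed, Plancherel's theorem shows that the bias decreases to zero, while the integrated variance is $O(n^{-1}\sqrt{\log k})$. With the gamma kernel, even an oracle choice of $k$ can fail.

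**Theorem 4.** *Fix $b>0$. If the density $f\in L^2$ has compact support in $(0,\infty)$, then almost surely*

$$\liminf_{n\to\infty}\ \inf_{k\ge1}\|\hat f^{[k]}-f\|>0 .$$

*If $f$ is a gamma density with integer shape, then $\inf_{n,k}E\|\hat f^{[k]}-f\|^2>0$.*

*Proof.* Take $b=1$. In both cases $\tilde f$ is entire and not identically zero. By (2.10), $(I-T)^kf\neq0$ for every $k$. The second claim now follows from Theorem 2(iii).

For the first, Theorem 1 provides $k_1$, independent of $n$ and of the sample, such that $\|\hat f^{[k]}-f\|\ge1$ for all $k\ge k_1$. For each of the finitely many $k<k_1$, the strong law in $L^2$ gives $\|\hat f^{[k]}-f\|\to\|(I-T)^kf\|>0$. ∎

Chen's second estimator uses the kernels $K_{\rho(x/b),b}$. Here $\rho(u)=u$ for $u\ge2$, and the bridge $\rho(u)=u^2/4+1$ is used on $[0,2)$. The bridge destroys the exact identity (2.4), but it does not restore stability. We prove only a lower bound in this case.

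Let $\rho$ be any measurable function with $\rho(u)=u$ for $u>a$ and $1\le\rho\le C$ on $[0,a]$, where $a\ge1$. Define $\hat f_\rho^{[k]}$ by (2.1), with the kernels $K_{\rho(x/b),b}$ in both the estimator and the operator.

**Theorem 5.** *Fix $b$, $n$ and $\rho$. If $f\in L^2$ and $f(x)\ge ce^{-Cx}$ for all $x>0$, then for some $C'$ and all large $k$,*

$$\max_{j\le k}E\|\hat f_\rho^{[j]}-f\|^2\ge k^{(2/3)\log\log k-C'}.$$

*Proof.* Take $b=1$, and call the maximum $V_k$. Let $T_\rho$ and $T_0$ have kernels $K_{\rho(x),1}(t)$ and $K_{x,1}(t)$. The operator $T_\rho$ is bounded on $L^2$, since $T_\rho g(x)=Tg(x-1)$ for $x>a$ and $|T_\rho g(x)|\le\|g\|$ for $x\le a$.

Let $\ell^\rho_{j,t}$ be the analogue of $\ell_{j,t}$, so that $h-(I-T_\rho)^jh=\int\ell^\rho_{j,t}h(t)dt$. Splitting the second moment into variance and squared mean gives $E\|\ell^\rho_{j,X_1}\|^2\le2nV_k+2\|f\|^2$ for $j\le k$. By the Cauchy–Schwarz inequality,

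$$\|(I-T_\rho)^jh\|\le\|h\|+C(1+V_k)^{1/2}\Big(\int h^2/f\Big)^{1/2},\qquad j\le k. \tag{6.1}$$

Fix $\lambda>0$ so large that $\int x^2e_\lambda^2/f<\infty$. Put $r_j=(I-T)^je_\lambda$ and $g_j(x)=xr_j(x)$. Since $tK_{x,1}(t)=xK_{x+1,1}(t)$, we have $g_{j+1}=(I-T_0)g_j$. With $h_j=(T_0-T_\rho)g_j$, telescoping gives

$$g_k=(I-T_\rho)^kg_0-\sum_{j<k}(I-T_\rho)^{k-1-j}h_j. \tag{6.2}$$

Choose a constant $s$ with $A(\lambda)+s>\xi_0$. By (2.7), $|\phi_z'(\lambda)e^{-x\phi_z(\lambda)}|\le Ce^{x/2}$ for $\operatorname{Re}z\ge s$. So (2.4) and Lemma 2 give $|r_j(x)|\le k^Ce^{x/2}$ for all $j\le k$. It follows that $|h_j|\le k^C$ on $(0,a]$, while $h_j=0$ elsewhere. By (6.1) and (6.2), $\|g_k\|\le k^C(1+V_k)^{1/2}$.

On the other hand, $|g_k|\ge|r_k|$ on $[1,\infty)$ and $|r_k|\le k^C$ on $(0,1)$. By Theorem 2(iii),

$$\|g_k\|\ge\|r_k\|-k^C\ge k^{(1/3)\log\log k-C'}.$$

Comparing the two bounds proves the theorem. ∎

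## 7. An example

The divergence is not forced by the boundary, by non-negativity or by the varying width of the kernel. Consider the Poisson mixture of gamma densities

$$Q_b(x,t)=\frac b2\sum_{j\ge1}K_{j,b/2}(x)K_{j,b/2}(t),$$

which is the kernel of the modified Szász operator of Mazhar and Totik (1985). As a density in $t$, it has mean $x+b/2$ and variance $xb+b^2/4$. Its leading variance term is therefore that of the gamma kernel.

Its operator is symmetric, non-negative definite and a contraction. It is injective because a Laplace transform is determined by its derivatives at one point. By the spectral theorem, the bias of the iterated estimator decreases in norm to zero for every $f\in L^2$. Since $Q_b\le2/b$, the integrated variance is at most $2k^2/(nb)$. So any $k\to\infty$ with $k=o(\sqrt n)$ is consistent at a fixed bandwidth.

For this kernel, with $b=1$, the role of $\phi$ is played by $\lambda/(1+\lambda/2)$, whose Abel function is exactly $2/\lambda$. The Abel function of the gamma kernel has the extra term $\frac13\log(2/\lambda)$ at zero, and decreases like $-\log^*\lambda$ at infinity. These two features produce the two terms in the exponent of $\Theta_k$.
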